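\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of concentration for disordered Hamiltonians with differentiable limiting free energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a disordered Hamiltonian with finite exponential moments whose free energy converges almost surely, near an inverse temperature $\beta$, to a nonrandom function $F$ differentiable at $\beta$. Auffinger and Chen showed that the energy per site then concentrates at $F'(\beta)$, under both the free energy and the Gibbs average. We derive both results from convexity and a one-line exponential moment bound, with no auxiliary lemma. One constant in their statement is slightly too small; we give a counterexample and prove the optimal bound.
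\end{abstract}

\section{Introduction and main results}

This note gives a short proof of the concentration theorems of Auffinger and Chen \cite{AC}. We keep their setting and the numbering of the theorems in the arXiv version of their paper. For $N\geq1$, let $\nu_N$ be a random probability measure on a measurable space $\Sigma_N$, and let the Hamiltonian $H_N$ be a random measurable function on $\Sigma_N$ such that
\begin{align}\label{int}
\e\int_{\Sigma_N}e^{b|H_N|}\,d\nu_N<\infty\quad\text{for all }b>0.
\end{align}
The partition function, free energy and Gibbs measure are
\begin{align*}
Z_N(b)=\int_{\Sigma_N}e^{bH_N}\,d\nu_N,\qquad
F_N(b)=\frac1N\log Z_N(b),\qquad
dG_{N,b}=\frac{e^{bH_N}}{Z_N(b)}\,d\nu_N,
\end{align*}
and $\la\cdot\ra_b$ stands for integration against $G_{N,b}$. By \eqref{int} at integer values of $b$, these objects are defined for all $N$ and all real $b$ outside one null event, which we discard. H\"older's inequality makes each $F_N$ convex.

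Fix $\beta,\delta>0$. Our standing hypothesis is that, for some nonrandom real function $F$,
\begin{align}\label{conv}
\lim_{N\to\infty}F_N(b)=F(b)\quad\text{a.s., for each }b\in(\beta-\delta,\beta+\delta).
\end{align}
When $F'(\beta)$ exists, we write $X_N=H_N/N-F'(\beta)$ and, for $\lambda>0$,
\begin{align*}
\delta_N^\pm(\lambda)=\frac{F_N(\beta\pm\lambda)-F_N(\beta)}{\lambda}\mp F'(\beta),\qquad
\gamma_N(\lambda)=\max\bigl(\delta_N^+(\lambda),\delta_N^-(\lambda),0\bigr).
\end{align*}
The first theorem says that a shrinking energy window carries almost all of the partition function.

\begin{theorem}\label{thm1}
Suppose that \eqref{conv} holds and $F'(\beta)$ exists. Given $c,c'>0$ with $c+c'<1$, put
\begin{align*}
t_N=N^{1-c-c'},\qquad \varepsilon_N=N^{-c'}+\gamma_N(N^{-c}),\qquad
C_N=\{\sigma:|X_N(\sigma)|\leq\varepsilon_N\}.
\end{align*}
Then:
\begin{enumerate}
\item[$(i)$] $\varepsilon_N\to0$ a.s.
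\item[$(ii)$] $G_{N,\beta}(\Sigma_N\setminus C_N)\leq2e^{-t_N}$ for every $N\geq1$.
\item[$(iii)$] For every $N\geq1$,
\begin{align*}
\Bigl|\frac1N\log\int_{C_N}e^{\beta H_N}\,d\nu_N-F_N(\beta)\Bigr|
\leq-\frac1N\log\bigl(1-2e^{-t_N}\bigr)\leq\frac{4e^{-t_N}}{N}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk1}
Item $(iii)$ differs from the statement in \cite{AC}, where the bound is $2e^{-t_N}/N$ for $N\geq(\log\log2)/(1-c-c')$, that is, for all $N\geq 1$. That bound is false: in Example \ref{ex1} it fails for every $N$. The argument in \cite{AC} yields the logarithmic bound stated here, and the example also shows that this bound is optimal. The correction does not affect any asymptotic conclusion of \cite{AC}. The constant $2$ can be restored by widening the window by a factor $1+o(1)$; see Remark \ref{rmk2}.
\end{remark}

In the converse direction, concentration at an energy that varies continuously with the temperature forces differentiability.

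\begin{theorem}\label{thm2}
Suppose that \eqref{conv} holds. Let $E$ be a continuous real function on an open interval $J\subseteq(\beta-\delta,\beta+\delta)$ such that, for each $b\in J$ and $\varepsilon>0$,
\begin{align*}
\lim_{N\to\infty}\frac1N\log\int_{\{|H_N/N-E(b)|\leq\varepsilon\}}e^{bH_N}\,d\nu_N=F(b)\quad\text{a.s.}
\end{align*}
Then $F'$ exists and equals $E$ throughout $J$.
\end{theorem}

The last theorem is concentration under the Gibbs average, which \cite{AC} calls its main result. We state it with an explicit bound.

\begin{theorem}\label{thm3}
Suppose that \eqref{conv} holds and $F'(\beta)$ exists. For all $N\geq1$ and $\lambda>0$,
\begin{align}\label{mean}
\Bigl\la\Bigl|\frac{H_N}{N}-F'(\beta)\Bigr|\Bigr\ra_\beta\leq\gamma_N(\lambda)+\frac{\log2}{N\lambda}.
\end{align}
In particular, the left side is at most the number $\varepsilon_N$ of Theorem \ref{thm1}, and it tends to zero a.s.
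\end{theorem}

Without disorder, the link between differentiability of the free energy and exponential concentration is classical; see Ellis \cite{Ellis}. For disordered systems, Panchenko \cite{P10}, following work of Chatterjee \cite{C09}, proved that
\begin{align}\label{pan}
\lim_{N\to\infty}\frac1N\,\e\bigl\la\bigl|H_N-\e\la H_N\ra_\beta\bigr|\bigr\ra_\beta=0
\end{align}
when $F'(\beta)$ exists and the convergence in \eqref{conv} is in $L^1$. He differentiates a two-replica average in the temperature and integrates the thermal variance. Remark \ref{rmk3} deduces his result directly from \eqref{mean}.

The proof in \cite{AC} has three stages. A lemma on convex functions and a proposition first make \eqref{conv} hold at all temperatures simultaneously. Next, the free energies restricted to the two tails are estimated. Finally, the tail bounds are integrated. This last stage gives $2(N\lambda)^{-1}e^{N\lambda\gamma_N(\lambda)}$, which may grow exponentially at fixed $\lambda$. The parameter must therefore be tuned to the disorder, in two cases, and the outcome is \eqref{mean} with $2e\gamma_N(\lambda)+2e/(N\lambda)$ on the right.

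We omit the first stage, since a one-sided comparison at the temperatures $\beta\pm1/k$ is enough. We replace the other two by one bound on the exponential moment of $|X_N|$. Markov's inequality then gives $(ii)$; this is still the Chernoff argument of \cite{Ellis,AC}, in compressed form. Jensen's inequality gives \eqref{mean} for every $\lambda$, with no tail integration, tuning or cases.

The individual tools are standard. The convexity step in $(i)$ is the one behind Griffiths' lemma and is also used in \cite{AC}. Our use of Jensen's inequality is the usual way to bound an expected maximum \cite[Section 2.5]{BLM}, applied to $|X_N|=\max(X_N,-X_N)$. In spin glasses, exponential moments are used for the energy of a spherical model by Barbier and S\'aenz \cite[Lemma 4.2]{BS}, and for the mean square deviation of the overlap by, among others, Kusuoka and Nakajima \cite[Section 2.3]{KN}.

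We close the introduction with the example promised in Remark \ref{rmk1}. The proofs do not depend on it.

\begin{example}[A three-state model]\label{ex1}
Fix $\beta,c,c'$ as above. Take numbers $q_N\in(0,1)$ and $y_N>0$ with $y_N=o(N^{1-c})$. On $\Sigma_N=\{-1,0,1\}$, let $H_N(\sigma)=N^cy_N\sigma$, and let $\mu_N$ give mass $q_N/2$ to each of $\pm1$ and mass $1-q_N$ to $0$. Let $\nu_N$ be the probability measure proportional to $e^{-\beta H_N}\mu_N$, so that $G_{N,\beta}=\mu_N$. Since $\max|H_N|=o(N)$, \eqref{conv} holds with $F\equiv0$. From the definitions,
\begin{align*}
N^{1-c}|X_N(\pm1)|&=y_N,\\
N^{1-c}\varepsilon_N&=t_N+\log(1-q_N+q_N\cosh y_N)\leq t_N+\log\bigl(1+q_Ne^{y_N}/2\bigr).
\end{align*}
Hence $C_N=\{0\}$ provided that
\begin{align}\label{cond}
e^{y_N}\bigl(e^{-t_N}-q_N/2\bigr)>1.
\end{align}
In that case the left sides of $(ii)$ and $(iii)$ are $q_N$ and $-N^{-1}\log(1-q_N)$.

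Choose $y_N=3t_N$, which is $o(N^{1-c})$, and $q_N=2e^{-t_N}-e^{-2t_N}$. Then \eqref{cond} reads $e^{t_N}/2>1$, which holds because $t_N\geq1$. So, for every $N\geq1$, the left side of $(iii)$ equals
\begin{align*}
-\frac2N\log\bigl(1-e^{-t_N}\bigr)>\frac{2e^{-t_N}}{N}.
\end{align*}
At any single $N$, we may instead take $q_N<2e^{-t_N}$ arbitrarily close to $2e^{-t_N}$ and then $y_N$ large enough for \eqref{cond}. This does not change $F$. Thus $(ii)$ and the first bound in $(iii)$ are optimal for each $N$.
\end{example}

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}

Suppose that $F'(\beta)$ exists, and let $\lambda>0$. By the definition of the Gibbs measure,
\begin{align*}
\bigl\la e^{\pm N\lambda X_N}\bigr\ra_\beta
=\frac{Z_N(\beta\pm\lambda)}{Z_N(\beta)}\,e^{\mp N\lambda F'(\beta)}
=e^{N\lambda\delta_N^\pm(\lambda)}.
\end{align*}
Since $e^{|x|}\leq e^x+e^{-x}$, we obtain the bound behind Theorems \ref{thm1} and \ref{thm3}:
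\begin{align}\label{key}
\bigl\la e^{N\lambda|X_N|}\bigr\ra_\beta\leq2e^{N\lambda\gamma_N(\lambda)}.
\end{align}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Define $\gamma$ like $\gamma_N$, with $F$ in place of $F_N$. Convexity of $F_N$ makes $\gamma_N$ nondecreasing. So, by \eqref{conv}, for each integer $k>1/\delta$,
\begin{align*}
0\leq\limsup_{N\to\infty}\varepsilon_N\leq\lim_{N\to\infty}\gamma_N(1/k)=\gamma(1/k)\quad\text{a.s.}
\end{align*}
As $k\to\infty$, the right side tends to $0$ by the definition of $F'(\beta)$. This proves $(i)$.

Markov's inequality and \eqref{key} with $\lambda=N^{-c}$ give $(ii)$:
\begin{align*}
G_{N,\beta}\bigl(|X_N|>\varepsilon_N\bigr)\leq2e^{-N\lambda(\varepsilon_N-\gamma_N(\lambda))}=2e^{-t_N}.
\end{align*}

The left side of $(iii)$ is $-N^{-1}\log G_{N,\beta}(C_N)$, so the first bound in $(iii)$ restates $(ii)$. For the second, note that $2e^{-t_N}\leq2/e<3/4$, and that $-\log(1-u)\leq2u$ on $[0,3/4]$ by convexity and $\log4<3/2$.
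\end{proof}

\begin{remark}\label{rmk2}
Replace $\varepsilon_N$ by $\varepsilon_N+N^{c-1}\log2$, which is at most $(1+t_N^{-1})\varepsilon_N$. The same proof then gives the bound $e^{-t_N}$ in $(ii)$, and hence $2e^{-t_N}/N$ in $(iii)$.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Let $a,b\in J$ and $\varepsilon>0$. Restricting the integral $Z_N(a)$ to the set $A=\{|H_N/N-E(b)|\leq\varepsilon\}$ gives
\begin{align*}
F_N(a)\geq\frac1N\log\int_Ae^{bH_N}\,d\nu_N+(a-b)E(b)-|a-b|\varepsilon.
\end{align*}
Let $N\to\infty$ and then $\varepsilon\downarrow0$ to get $F(a)\geq F(b)+(a-b)E(b)$. The same holds with $a$ and $b$ exchanged, so for $a\neq b$ the quotient $(F(a)-F(b))/(a-b)$ lies between $E(a)$ and $E(b)$. As $E$ is continuous, the quotient tends to $E(b)$ when $a\to b$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
By Jensen's inequality and \eqref{key},
\begin{align*}
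\la|X_N|\ra_\beta\leq\frac1{N\lambda}\log\bigl\la e^{N\lambda|X_N|}\bigr\ra_\beta\leq\gamma_N(\lambda)+\frac{\log2}{N\lambda}.
\end{align*}
For $\lambda=N^{-c}$ the right side is at most $\varepsilon_N$, since $N^{c-1}\leq N^{-c'}$. By Theorem \ref{thm1}$(i)$, it tends to zero a.s.
\end{proof}

\begin{remark}\label{rmk3}
The proof of \eqref{mean} does not use \eqref{conv}. Suppose instead that $F_N(b)\to F(b)$ in $L^1$ for each $b\in(\beta-\delta,\beta+\delta)$, and that $F'(\beta)$ exists. Then $\e\gamma_N(\lambda)\to\gamma(\lambda)$ for $0<\lambda<\delta$. Taking expectations in \eqref{mean}, and letting $N\to\infty$ and then $\lambda\downarrow0$, gives $\e\la|X_N|\ra_\beta\to0$. This implies \eqref{pan}, where the quantity under the limit is at most $2\e\la|X_N|\ra_\beta$.
\end{remark}

\end{document}
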